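# A High-Resolution Law for Entropy Clustering and its Relation to K-means and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy clustering trains a softmax classifier to be decisive and fair on unlabeled data. Zhang and Boykov showed that its linear version differs from K-means and maximizes the margin on finite datasets. We determine what it computes from a continuous density when the number of clusters $K$ is large, for every dimension $d\ge2$ and every regularization strength $\gamma=o(1/K)$. First, we prove a counterpart of Zador's theorem for K-means: optimal classifiers converge to optimal transport maps that minimize a Monge–Ampère energy. Second, we analyze this energy on both sides of a transition at $\gamma\asymp K^{-1-4/d}$. Above it, the rescaled weights become standard Gaussian, whatever the density. Below it, the clusters become hard, and in the plane they become affine images of regular hexagons.

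## 1 Introduction

Discriminative clustering seeks a classifier whose output $C$ retains as much information as possible about the input $X$ [2, 3]. A linear softmax classifier and K-means both cut space into convex polyhedra, and Jabi et al. [4] argued that regularized versions of the two are equivalent. Zhang and Boykov [1] refuted this using elongated clusters. They also showed that, on a finite dataset, vanishing regularization selects the fair clustering with the largest margin.

A positive density has no empty margins, so these results leave open what entropy clustering extracts from a distribution. For K-means, this question has a classical answer when $K$ is large. We give the answer for entropy clustering. The limit is also relevant to self-labeling methods, which are run with thousands of clusters [5, 6].

### 1.1 Entropy clustering basics

Let $X$ have a density $p$ that is continuous and positive on a convex body $\Omega\subset\mathbb R^d$, $d\ge2$, and zero elsewhere. A linear classifier has logits and predictions
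$$z_k(x)=v_k\cdot x+b_k,\qquad \sigma_k=e^{z_k-\Phi},\qquad \Phi=\ln\sum_{k=1}^K e^{z_k}.$$
The label $C$ is drawn from $\sigma(X)$. The *cell* of $k$ is the set where $z_k$ is largest. A bar denotes expectation over $X$, $H$ is Shannon entropy, and $h$ is differential entropy.

A classifier is *fair* if $\bar\sigma_k=1/K$ for all $k$. Any weights admit fair biases, which minimize the convex function $\overline\Phi-\frac1K\sum b_k$. As in the margin theorems of [1], we minimize the regularized decisiveness
$$L=\gamma\sum_k|v_k|^2+\overline{H(\sigma)}\tag{1}$$
over fair classifiers. Its infimum is denoted by $L^*$.

### 1.2 K-means with many clusters

By Zador's theorem [7, 8], the optimal K-means loss is asymptotic to $K^{-2/d}\|p\|_{d/(d+2)}$ times a dimensional constant. The centers have limiting density proportional to $p^{d/(d+2)}$. In the plane, the constant comes from regular hexagons, and most optimal cells are nearly regular hexagons [9, 10].

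Proofs of these results join optimal solutions on small cubes. This does not work directly for (1). The weights need not lie near their clusters, and restoring fairness after joining the pieces can move cells by many times their diameter.

### 1.3 Fair predictions and optimal transport

Fair predictions form an entropic transport plan between $p$ and the weights [5]. The closest earlier results describe such plans between *fixed* marginals as the temperature vanishes. For a discrete target, Altschuler, Niles-Weed and Stromme [11] found the facet sum and the factor $\pi^2/6$ used in Definition 2 below. For smooth marginals, Malamut and Sylvestre [12] found the entropy expansion that reappears in Theorem 2. Here the target is optimized and its atoms multiply as the temperature changes, so arbitrary fine structure must be controlled. Theorem 2 is also related to low-noise infomax [13, 14].

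Our lower bounds use the blow-up method [18] and, as in [12], Minty's change of variables. The matching of level sets in Section 3.1 comes from work on the Prékopa–Leindler inequality [15, 16]. The averaging of cells follows McCann's interpolation [17].

### 1.4 Summary of contributions

Theorem 1 gives the asymptotics of $L^*$ and the limits of the optimal classifiers. There are three regimes, governed by
$$\kappa=\gamma K^{1+4/d}.$$
When $\kappa\to\infty$, the classifier computes the optimal transport map from the data to a standard Gaussian (Theorem 2). When $\kappa\to0$, the limit solves a strictly convex problem, and we find the exact constant and cell shape in the plane (Theorem 3). For uniform data on any convex body, however elongated, the weights become spherically symmetric in all three regimes. The main tool is an inequality, with constants independent of $K$, that bounds how much a change of biases can deform the clusters.

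## 2 Linear entropy clustering with many clusters

### 2.1 Terminology

Throughout, $K\to\infty$ and $\gamma K\to0$.

- We write $v_k=Tu_k$ with $T=\tau K^{2/d}$, where $\tau$ is given in Section 2.3.
- A *potential* is a convex function $\varphi$ on $\operatorname{int}\Omega$ with $\int|\nabla\varphi|^2p<\infty$.
- Its almost everywhere defined Hessian is $A$, and $J=(\det A)^{1/d}p^{-2/d}$.
- $|D|$ is volume, or area for facets and boundaries. The unit ball has volume $\omega_d$.
- The signs $\lesssim$ and $\asymp$ hide constants independent of $K$ and of the cluster index.

By the Brenier–McCann theorem, every law with finite variance is the law of $\nabla\varphi(X)$ for a unique convex gradient $\nabla\varphi$, the optimal transport map [19]. This law has a density $q$ exactly when $\det A>0$ almost everywhere, and then [20, Lemma 5.5.3]
$$q(\nabla\varphi)\det A=p.\tag{2}$$

### 2.2 Periodic patterns

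A *pattern* $\Lambda\subset\mathbb R^d$ is a finite union of translates of a lattice, with one point per unit volume counting multiplicity. Given periodic offsets $\beta_\lambda$, consider the scores $\beta_\lambda-\frac12|y-\lambda|^2$.

**Definition 1.** For $t>0$, let $s_\lambda(y)$ be the softmax of $t$ times the scores, with offsets chosen so that $\int s_\lambda=1$. Set
$$\eta(\Lambda,t)=\operatorname{avg}_\lambda h(s_\lambda),\qquad \eta_d(t)=\inf_\Lambda\eta(\Lambda,t).$$

**Definition 2.** For a pattern of distinct points, choose the offsets so that all cells $D_\lambda$ have volume one. With $F_{\lambda\lambda'}$ the facet between two cells, set
$$R_\lambda=\sum_{\lambda'}\frac{|F_{\lambda\lambda'}|}{|\lambda-\lambda'|},\qquad R(\Lambda)=\operatorname{avg}_\lambda R_\lambda,\qquad c_d=\frac{\pi^2}6\inf_\Lambda R(\Lambda).$$

The offsets are the dual solutions of entropic or ordinary semi-discrete transport on a torus. They are unique up to a constant, and hence continuous in $t$ and under periodic perturbations.

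No point of $\Lambda$ lies strictly between two neighbors $\lambda,\lambda'$, since its cell would have volume zero. Each facet is therefore defined by just one inequality, and $R(\Lambda)$ is also continuous under periodic perturbations.

We use Stam's inequality [23]: a density $f$ with Fisher information matrix $\mathcal I(f)$ satisfies $h(f)\ge\frac d2\ln(2\pi e)-\frac12\ln\det\mathcal I(f)$.

**Property 1 (bounds for patterns).** *The function $\eta_d$ is upper semicontinuous, and*
$$\tfrac d2\ln\tfrac{2\pi e}t\le\eta_d(t)\le\tfrac d2\ln^+\tfrac1t+O(1),\qquad \tfrac{\pi^2}{12}\,d\,\omega_d^{2/d}\le c_d\le\tfrac{\pi^2}{3}\,d\,\omega_d^{2/d}.$$
*Moreover, $c_2=\pi^2/\sqrt3$. For planar patterns approaching this infimum, all but a vanishing fraction of cells approach regular hexagons.*

*Proof.* An infimum of continuous functions is upper semicontinuous. The average of $\mathcal I(s_\lambda)$ is the spatial mean of the Hessian of $-\ln s_\lambda$, which equals $tI$ by periodicity. Stam's inequality gives the lower bound on $\eta_d$. For $\Lambda=\mathbb Z^d$, the entropy decreases in $t$, and $s_\lambda\asymp t^{d/2}e^{-t|y-\lambda|^2/2}$ for $t\le1$. This gives the upper bound.

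The maximum score is periodic, so its Laplacian has mean zero. This says that $\operatorname{avg}_\lambda\sum_{\lambda'}|F_{\lambda\lambda'}||\lambda-\lambda'|=2d$. If $\delta$ is the minimum distance in $\Lambda$, Cauchy–Schwarz gives
$$\frac{(\operatorname{avg}|\partial D_\lambda|)^2}{2d}\le R(\Lambda)\le\frac{2d}{\delta^2}.$$
The isoperimetric inequality gives $|\partial D_\lambda|\ge d\omega_d^{1/d}$. A maximal periodic packing has $\omega_d\delta^d\ge1$. These prove the bounds on $c_d$.

A unit-area $m$-gon has perimeter at least $2\sqrt{m\tan(\pi/m)}$, with equality only if it is regular. This function of $m$ is decreasing and strictly convex, and the average number of sides is at most six by Euler's formula [9]. Thus $R(\Lambda)\ge2\sqrt3$, and near equality forces most cells to be nearly regular hexagons. The triangular lattice has $\delta^2=2/\sqrt3$ and attains equality. ∎

### 2.3 The limit law

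Every sequence $(K,\gamma)$ has a subsequence in one of the following regimes. In each, $T\to\infty$, and we set $\psi(0)=\infty$.

| Regime | Limit of $\kappa$ | $\tau$ | $\hat H$ | $a$ | $\psi(J)$ |
|---|---|---|---|---|---|
| soft | $\infty$ | $(4\kappa)^{-1/2}$ | $H+\frac d2\ln\tau$ | $1/4$ | $\frac d2\ln(2\pi e/J)$ |
| critical | $\kappa_0\in(0,\infty)$ | $1$ | $H$ | $\kappa_0$ | $\eta_d(J)$ |
| hard | $0$ | $\kappa^{-1/3}$ | $\tau H$ | $1$ | $c_d/J$ |

Here $H=H(\sigma(x))$. Normalizing $L$ in the same way as $H$ gives
$$\hat L=\frac{a+o(1)}K\sum_k|u_k|^2+\int\hat H\,p .$$
A sequence of fair classifiers is *near-optimal* if $\hat L$ is within $o(1)$ of its infimum $\hat L^*$.

**Theorem 1 (high-resolution law).** *In each regime, the energy*
$$\mathcal E(\varphi)=\int_\Omega\Big[a|\nabla\varphi|^2+\psi\big((\det A)^{1/d}p^{-2/d}\big)\Big]p\,dx$$
*attains its minimum over potentials, and $\hat L^*\to\min\mathcal E$. Every near-optimal sequence has a subsequence along which*
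$$\mathbb E\,|u_C-\nabla\varphi(X)|^2\to0$$
*for some minimizer $\varphi$.*

The energy is well defined: $\ln^+\det A\le e^{-|\nabla\varphi|}\det A+|\nabla\varphi|$, and the right side is integrable by the area formula. Section 3 reduces the theorem to a lower and an upper bound, which Sections 4 and 5 prove.

## 3 General properties

### 3.1 Changing the biases

Write $f\star f'(x)=\sup_{y+y'=2x}\sqrt{f(y)f'(y')}$.

**Property 2 (rebalancing).** *Let $f_k=e^{v_k\cdot x+b_k}w(x)$ and $f'_k=e^{v_k\cdot x+b'_k}w'(x)$ be bounded, where $w,w'\ge0$. Suppose they have masses $m_k,m'_k\in(0,\infty)$ and, after normalization, finite entropies $h_k,h'_k$. Then*
$$\sum_k f_k\star f_k'\le\Big(\sum_kf_k\Big)\star\Big(\sum_kf'_k\Big),\tag{3}$$
$$\int f_k\star f'_k\ge\sqrt{m_km'_k}\,\Big(1+\frac{(h_k-h'_k)^2}{8(d+1)}\Big).\tag{4}$$

*Proof.* When $y+y'=2x$, the quantity $\sqrt{f_k(y)f'_k(y')}$ depends on $y$ only through $\sqrt{w(y)w'(y')}$, which is common to all $k$. The supremum therefore commutes with the sum, and Cauchy–Schwarz gives (3).

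For (4), normalize the masses and drop $k$. Let $V(s)=|\{f>e^{-s}\}|$. Then $\alpha(s)=e^{-s}V(s)$ is a probability density, positive on a half-line, with mean $h+1$. Its quantile function $s(r)$ has derivative $1/\alpha(s(r))$. Define $V',\alpha',s'$ from $f'$ in the same way.

By Brunn–Minkowski, $\{f\star f'>e^{-(s+s')/2}\}$ has volume at least $\sqrt{VV'}\cosh^d\big(\frac1{2d}\ln\frac V{V'}\big)$. Integrating over these levels gives
$$\int f\star f'\ge\int_0^1\cosh^d\Big(\frac1{2d}\ln\frac V{V'}\Big)\cosh\Big(\frac12\ln\frac{\alpha'}\alpha\Big)dr\ge\int_0^1\cosh^{d+1}\Big(\frac{s-s'}{2d+2}\Big)dr,$$
where the second step uses convexity of $\ln\cosh$. The last integrand is at least $1+(s-s')^2/(8d+8)$. Now apply Jensen's inequality. ∎

There is a version for cells. Suppose convex bodies $D_k$ and $D'_k$ lie in the $k$-th cells of two classifiers with the same distinct weights. Then the *midpoint bodies*
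$$M_k=\tfrac12(D_k+D'_k)\quad\text{have disjoint interiors, and}\quad|M_k|\ge\sqrt{|D_k||D'_k|}.\tag{5}$$
Indeed, a hyperplane normal to $v_k-v_l$ separates $M_k$ from $M_l$. Suppose all three volumes tend to one and one of the bodies has bounded diameter. Compactness and the equality case of Brunn–Minkowski then show that $D_k$ and $D_k'$ are translates up to Hausdorff distance $o(1)$.

We also use standard facts about convex bodies [21]. The inradius $r$ of $D$ satisfies $r\ge|D|/|\partial D|$ and $r^{d-1}\operatorname{diam}D\lesssim|D|$. An inner boundary layer of depth $s$ has volume at most $s|\partial D|$. Mixed volumes of $D,D'$ are at most $|D+D'|$. Surface area measures are weakly continuous.

### 3.2 Potentials and the reduction

**Property 3 (compactness).** *If the variables $u_C$ are tight, then along a subsequence $\varphi_K=\Phi/T$ converges, up to constants and locally uniformly in $\operatorname{int}\Omega$, to a convex $\varphi$. Moreover, $u_C-\nabla\varphi(X)\to0$ in probability.*

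*Proof.* We have
$$\mathbb E\big[e^{T\xi\cdot u_C}\mid X=x\big]=e^{T(\varphi_K(x+\xi)-\varphi_K(x))}.\tag{6}$$
Let $U$ be the set of $x\in\Omega$ with $\mathbb P(|u_C|\le N\mid X=x)\ge\frac12$. For large $N$ it fills almost all of $\Omega$, so its convex hull contains any prescribed compact subset of the interior. By (6), $\varphi_K\le\min_\Omega\varphi_K+O(N)$ on $U$, and hence on its hull. This gives compactness. Wherever $\varphi$ is differentiable, Chernoff's bound applied to (6) with small fixed $\xi$ concentrates $u_C$ at $\nabla\varphi(x)$. ∎

We will prove two statements.

**(LB)** Suppose the classifiers are fair and $\hat L$ is bounded above. Then $\mathbb E|u_C|^2$ is bounded. Along a subsequence as in Property 3, $\hat H\,dx$ converges weakly to a measure $\mu$ on $\Omega$. Its singular part is nonnegative and its density satisfies $\mu'\ge\psi(J)$ almost everywhere.

**(UB)** If $\varphi$ is smooth near $\Omega$ and $A\succ0$, then $\limsup\hat L^*\le\mathcal E(\varphi)$.

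*Proof of Theorem 1, given (LB) and (UB).* We first extend (UB) to every potential of finite energy. Assume $0\in\operatorname{int}\Omega$, mollify $\varphi((1-\varepsilon)x)$ at scale $\varepsilon^2$, and add $\varepsilon|x|^2$. The gradients converge in $L^2$. The Hessians converge to $A$ in measure and dominate the corresponding dilated mollifications of $A$.

Up to constants, $\psi(J)^+$ is comparable to $\ln^+(1/\det A)$, or to $(\det A)^{-1/d}$ in the hard regime. Both are convex and decreasing in $A$. By Jensen's inequality, $\psi(J)^+$ is therefore uniformly integrable along the approximation. Upper semicontinuity of $\psi$ gives the extension.

Thus $\limsup\hat L^*\le\inf\mathcal E$. For a near-optimal sequence, (LB) and Fatou's lemma give $\liminf\hat L\ge\mathcal E(\varphi)$ along a subsequence. Hence $\varphi$ is a minimizer and both terms of the loss converge. Convergence of the second moments upgrades Property 3 to convergence in $L^2$. ∎

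### 3.3 Local coordinates

Fix $x_0$ and a matrix $G\succ0$, and put $t=(\det G)^{1/d}p(x_0)^{-2/d}$. With axes along eigenvectors of $G$, define
$$y=K^{1/d}t^{-1/2}G^{1/2}(x-x_0),\qquad\lambda_k=K^{1/d}t^{-1/2}G^{-1/2}(u_k-\nabla\varphi(x_0)).\tag{7}$$
Then $dy=Kp(x_0)\,dx$. Up to a term common to all $k$, the logits are $\tau t\,\ell_k(y)$, where $\ell_k$ is affine with slope $\lambda_k$. If $G=A(x_0)$, then $t=J(x_0)$.

For (LB), we take $x_0$ to be a Lebesgue point of $\mu$ and of the Hessian measure of $\varphi$, at which
$$\partial\varphi(x_0+\xi)=\nabla\varphi(x_0)+A\xi+o(|\xi|).\tag{8}$$
Almost every point qualifies, by Alexandrov's theorem. When $A\succ0$, the inverse of $\partial\varphi$ has the corresponding expansion with $A^{-1}$.

The *window* $Q$ is the cube of volume $n$ centered at $y=0$. We let $n/K\to0$ slowly. By a diagonal argument, estimates obtained by first sending $K\to\infty$ and then $n/K\to0$ hold along this sequence.

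### 3.4 Trial classifiers

For (UB), put $\rho=\min(K^{1/d},T^{1/2})^{-1/3}$ and consider the grid cubes $P\subset\Omega$ of side $\rho$. Give each a pattern from a fixed finite list. Convert its points into vectors $u$ using (7), with $x_0$ the center of $P$ and $G=A(x_0)$. Keep $u$ if it equals $\nabla\varphi(x)$ for a *site* $x\in P$ at distance at least $\rho^2$ from $\partial P$.

The sites have local density $(1+o(1))Kp$. Replace $K$ in (7) by a suitable $(1+o(1))K$, so that there is a surplus of $o(K)$ sites. Remove the surplus in decreasing order of first coordinate. Call the remaining sites $x_k$, and give the weights $Tu_k$ their fair biases.

The empirical law of the $u_k$ tends to that of $\nabla\varphi(X)$. Property 3 and uniqueness of the transport map give
$$X-x_C\to0\quad\text{in probability}.\tag{9}$$

We compare this classifier with the *model logits*
$$z'_k(x)=\tau t\beta_k-T\big[\varphi(x)-\varphi(x_k)-u_k\cdot(x-x_k)\big],\tag{10}$$
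where $t$ and the offset $\beta_k$ come from the cube and pattern of site $k$. Up to a common term, these have the same weights. The bracket is $\asymp|x-x_k|^2$. In local coordinates near $x_k$, the subtracted term is $(1+o(1))\frac{\tau t}2|y-y(x_k)|^2$, and differences of sites approach differences of pattern points.

A site is *regular* if it is at least $2\rho^2$ away from $\partial P$ and from the removed surplus. All but $o(K)$ sites are regular.

## 4 The soft and critical regimes

### 4.1 Lower bound

**Compactness.** Put $i=\ln(KT^{-d/2}\sigma_C(X))$, so that $\hat H(X)=-\mathbb E[i\mid X]$. Let $\xi_k$ maximize $\sigma_k$ on $\Omega$. Group the indices according to the grid cube of diameter $T^{-1/2}$ that contains $\xi_k+u_k$. Within a group,
$$\ln\frac{\sigma_k(\xi_k)}{\sigma_k(\xi_l)}+\ln\frac{\sigma_l(\xi_l)}{\sigma_l(\xi_k)}=T(u_k-u_l)\cdot(\xi_k-\xi_l)\le\frac14 .$$
Both terms are nonnegative. Fixing $l$ shows that $\sum_k\sigma_k(\xi_k)\le e^{1/4}$ over each group. Hence
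$$\mathbb E\,e^{i-|u_C|}\le T^{-d/2}\sum_k\sigma_k(\xi_k)e^{-|u_k|}=O(1).$$
In particular, $\mathbb E\,i\le\mathbb E|u_C|+O(1)$. An upper bound on $\hat L$ therefore bounds $\mathbb E|u_C|^2$, and then also $\mathbb E(i^+)^2$. So $\hat H$ is bounded in $L^1$ and its negative part is bounded in $L^2$. This yields $\mu$, with nonnegative singular part.

**Soft regime.** Take a small ball $P$ around $x_0$ and $\theta>0$. Choose a smooth density $\chi\le(1+\theta)/|P|$ supported in $P$, with finite Fisher information. Draw $\tilde X\sim\chi$ and $\tilde C\sim\sigma(\tilde X)$.

By fairness, each label has probability at most $(1+\theta)/(K|P|\min_Pp)$. Since $\nabla\ln\sigma_k=v_k-\nabla\Phi$, the conditional laws of $\tilde X$ have average Fisher matrix $\mathcal I(\chi)+\int\chi\nabla^2\Phi$. Now use $\int H\chi=H(\tilde C)-h(\chi)+h(\tilde X\mid\tilde C)$, the bound $h(\chi)\le\ln|P|$, Stam's inequality and concavity of $\ln\det$:
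$$\int\hat H\chi\ge\ln\frac{\min_Pp}{1+\theta}+\frac d2\ln(2\pi e)-\frac12\ln\det\Big(\frac{\mathcal I(\chi)}T+\int\chi\nabla^2\varphi_K\Big).$$
Send $K\to\infty$, shrink $P$ and $\chi$ together, and send $\theta\to0$. This gives $\mu'\ge\frac d2\ln(2\pi e/J)$, as required.

**Critical regime.** The preceding argument applies here too and shows that $A\succ0$ almost everywhere. Take $G=A(x_0)$. By (8) and Property 3, the events $\{y(X)\in Q\}$ and $\{\lambda_C\in Q\}$ differ by probability $o(n/K)$. We can thus select $(1+o(1))n$ clusters with $\lambda_k\in Q$ and $\int_Q\sigma_k\,dy=1+o(1)$ uniformly.

Choose a concentric cube $Q'$ with $\operatorname{dist}(Q,\partial Q')\to\infty$, whose volume is an integer $n'=(1+o(1))n$ no smaller than the number selected. Duplicate the $o(n)$ selected clusters with smallest $\int_Q-\sigma_k\ln\sigma_k$ to obtain $n'$ slopes. Repeated reflection in the faces of $Q'$ produces a pattern $\Lambda$.

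On $Q$, write $\sigma_k=e^{t(\beta_k-|y-\lambda_k|^2/2)}w(y)$. Set $w=0$ on $Q'\setminus Q$, and extend $w$ and the offsets by reflection. The same formula defines functions $f_\lambda$ on $\mathbb R^d$, which we halve for duplicated clusters.

For $y,\lambda_k\in Q$, replacing a coordinate of $y$ by its $j$-th mirror image increases $|y-\lambda_k|^2$ by at least $4j^2\operatorname{dist}(Q,\partial Q')^2$. Summing over the images gives:

- $\sum_\lambda f_\lambda\le1+o(1)$;
- the masses are $1+o(1)$, or $\frac12+o(1)$ for duplicates;
- the normalized entropies are $h_k=(1+o(1))\int_Q-\sigma_k\ln\sigma_k\,dy+o(1)$.

Apply Property 2 to $f_\lambda$ and the functions $s_\lambda$ of Definition 1, integrating (3) over one period. It gives $\operatorname{avg}(h_\lambda-h(s_\lambda))^2\to0$. Consequently
$$\eta_d(J(x_0))\le\operatorname{avg}h(s_\lambda)\le\frac1n\int_QH\,dy+o(1)\le\mu'(x_0)+o(1).\qquad∎$$

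### 4.2 Upper bound

In the soft regime, use $\mathbb Z^d$ with zero offsets in every cube. In the critical regime, use the pattern on the list that minimizes $\eta(\Lambda,t)$, with its offsets from Definition 1. On $\Omega$, put
$$f_k=\sigma_k,\qquad f'_k=e^{z'_k}\Big/\max\Big(\sum_le^{z'_l},\;c\,\tau^{-d/2}\Big),$$
and set both to zero elsewhere.

The sum is $O(\tau^{-d/2})$ everywhere. For small fixed $c>0$, it is the larger term near regular sites. The quadratic bounds in (10) give $m'_k\asymp1/K$ and $h'_k+\frac d2\ln T=O(1)$ for all $k$.

At regular sites, dominated convergence gives $Kp(x_k)m'_k\to1$ and
$$h'_k+\ln(Kp(x_k))+\tfrac d2\ln\tau=o(1)+\begin{cases}\frac d2\ln(2\pi e/J(x_k))&\text{(soft)},\\ h(s_{\lambda_k})&\text{(critical)}.\end{cases}\tag{11}$$
In the soft case the denominator is a Gaussian Riemann sum, and $f_k'/m_k'$ is asymptotically Gaussian with covariance $(TA(x_k))^{-1}$.

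For the fair classifier, $Km_k=\mathbb E[1/p(X)\mid C=k]\asymp1$. By (9), $Kp(x_k)m_k\to1$ for all but $o(K)$ indices. Thus $\sum\sqrt{m_km'_k}\to|\Omega|$. The right side of (3) is at most $\mathbf 1_\Omega$, so Property 2 gives
$$\frac1K\sum_k(h_k-h'_k)^2\to0.\tag{12}$$

The law of $X$ given $C=k$ has density $\zeta f$, where $f=f_k/m_k$ is log-concave and $\zeta=Km_kp\asymp1$. Every log-concave density satisfies $\operatorname{Var}_f(\ln f)\le d$ [22]. Therefore
$$|h(\zeta f)-h(f)|=\big|\operatorname{Cov}_f(\zeta,\ln f)+\mathbb E_f\,\zeta\ln\zeta\big|\lesssim(\operatorname{Var}_f\zeta)^{1/2}.$$
The average over $k$ tends to zero by (9).

Insert this bound, (11) and (12) into $\overline{H(\sigma)}=\ln K-h(p)+h(X\mid C)$. Since $\frac1K\sum\ln p(x_k)\to-h(p)$, we obtain (UB) in the soft regime.

In the critical regime, we obtain it with $\eta_d$ replaced by the minimum over the list. An infimum of continuous functions on $(0,\infty)$ equals the infimum of a countable subfamily. Enlarging the list and using monotone convergence completes the proof. ∎

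## 5 The hard regime

Now $\overline{H(\sigma)}\to0$, so additive estimates such as (12) are too weak. We work with cells instead.

Let $g(s)$ be the entropy of a two-class softmax with logit difference $s\ge0$. It is decreasing, $g(s)\lesssim e^{-s/2}$, and $\int_0^\infty g=\pi^2/6$. Order the logits as $z_1\ge z_2\ge\cdots$ and put $\operatorname{gap}=z_1-z_2$. Then
$$g(\operatorname{gap})\le H\le\sum_{k\ge2}g(z_1-z_k).\tag{13}$$
For the left side, merge all labels but the first if $\sigma_1\ge\frac12$, and otherwise use $H\ge\ln2$. For the right side, apply the chain rule starting from the last label. Since $1-\max_k\sigma_k\le H$, we also have
$$\sum_k\big|\mathbb P(X\in\text{cell }k)-\bar\sigma_k\big|\le2\,\overline{H(\sigma)}.\tag{14}$$

### 5.1 From nearly fair cells to patterns

Consider finitely many affine functions $\ell_k$ with slopes $\lambda_k$, maximum $\ell$ and cells $D_k$. Define $R_k$ by the facet sum of Definition 2, and put $S_k=|\partial D_k|$. Suppose that, as $n\to\infty$, a set $I$ of $(1+o(1))n$ cells satisfies, uniformly in $k\in I$,
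$$D_k\subset Q,\quad\lambda_k\in(1+o(1))Q,\quad|D_k|=1+o(1),\qquad\sum_{k\in I}(R_k+S_k)=O(n).\tag{15}$$
Let $\|w\|_j$ be the oscillation of $w\cdot y$ over $D_j$.

**Property 4 (separation).** *Let $j\ne k$ be in $I$, and let $D_l$ meet $D_k$, where $l=k$ is allowed. For $0<s\le1$,*
$$\|s\lambda_k+(1-s)\lambda_l-\lambda_j\|_j\gtrsim s/R_j .$$

*Proof.* The volume of $\{\ell-\ell_j\le r\}$ has right derivative $R_j$ at $r=0$, and its $d$-th root is concave. For $r=1/(4R_j)$, this convex set $U$ therefore has volume at most $3/2$. Since $U\supset D_j$, John's theorem shows that $w\cdot y$ oscillates by $O(\|w\|_j)$ on $U$.

Suppose $f\le\ell$ is affine and $f-\ell_j$ oscillates by less than $r$ on $U$. Then $f$ can touch $\ell$ only inside $U$, because the convex function $\ell-f$ is smaller on $D_j$ than anywhere on $\partial U$.

Assume the norm in the statement is at most $\varepsilon sr$, for a small constant $\varepsilon$. The function $f=s\ell_k+(1-s)\ell_l$ touches $\ell$, so it does so inside $U$. Hence $\ell_j-f\lesssim\varepsilon sr$ on $U$. On $D_j$ we have $0\le s(\ell_j-\ell_k)\le\ell_j-f$, so $\|\lambda_k-\lambda_j\|_j\lesssim\varepsilon r$.

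The same observation applied to $\ell_k$ now gives $D_k\subset U$. This contradicts $|D_j|+|D_k|>3/2$. ∎

**Property 5 (periodization).** *Along a subsequence, there are patterns with $R(\Lambda)\le\frac1n\sum_IR_k+o(1)$. Apart from a vanishing fraction, their cells are the $D_k$ and their mirror images, up to translations and errors $o(1)$.*

*Proof.* Put $W_k=1+R_k+S_k$. Along a subsequence, the empirical laws of $W_k$ converge to a law with finite mean. Let $\Theta\to\infty$ slowly and discard the cells with $W_k>\Theta$. We can arrange that only $o(n/\Theta)$ cells are discarded, the retained $W_k$ are uniformly integrable, and all relative errors in the hypotheses are $o(1/\Theta)$.

Choose a concentric cube $Q'\supset Q$ of volume $(1+o(1/\Theta))n$ that contains the retained slopes at distance at least one from its boundary. Reflect them to form a periodic set $\Lambda$. Let $D'_k$ be its cells of equal volume, with facet sums $R'_k$. By uniqueness, this tessellation is invariant under the reflections.

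A point of $Q'$ is at least as close to $\lambda_k$ as to any mirror image of $\lambda_k$. So $D_k$ lies in the cell of $\lambda_k$ for the reflected original offsets. Applying (5) over one period gives
$$\sum_k\big||M_k|-1\big|=o(n/\Theta).\tag{16}$$

*Exceptional cells.* Every nonzero $w\in\Lambda-\lambda_k$ satisfies $\|w\|_k\gtrsim1/W_k$. For retained slopes this is Property 4. For mirror images it follows from $|w|\ge2$ and the inradius bound. Summing over the facets $F$ of $D'_k$, with unit normals $\nu_F$, gives
$$R'_k\lesssim W_k\sum_F|F|\,\|\nu_F\|_k\lesssim W_k|M_k|.$$
The sum here is $d$ times a mixed volume of $D'_k$ and $D_k-D_k$, and the latter body fits in a translate of $(d+1)D_k$. Since $W_k\le\Theta$, (16) shows that the $R'_k$ are uniformly integrable.

*Typical cells.* Fix a small $\theta$ and a large $N$, and consider cells with $W_k\le N$. They have bounded diameters. By Property 4, their slopes are uniformly separated from all other retained slopes. Only $O(n/N')$ indices have $W_j>N'$. For large $N'$, all but $\theta n$ of the cells considered therefore have neither such a slope nor a mirror image within distance $N$ of $\lambda_k$. By (16), after excluding $o(n)$ more, $D'_k$ is a translate of $D_k$ up to $o(1)$.

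Fix a remaining $k$ and write $w_j=\lambda_j-\lambda_k$. Suppose $D_l$ shares a facet with $D_k$, and a retained $j\ne k$ has $|w_j|\le\min(N,(1-\theta)|w_l|)$. Property 4 with $s=1-|w_j|/|w_l|$ shows that the angle between $w_j$ and $w_l$ is at least some $\alpha(\theta,N,N')>0$. On the unit sphere, define
$$f(\nu)=\max\Big(\frac1N,\ \max_{j}\frac{(1-\angle(\nu,w_j)/\alpha)^+}{|w_j|}\Big),$$
where $j\ne k$ ranges over retained indices with $|w_j|\le N$. These functions are uniformly bounded and uniformly Lipschitz. Continuity of surface area measures gives
$$R'_k\le\int_{\partial D'_k}f(\nu)=\int_{\partial D_k}f(\nu)+o(1)\le\frac{R_k}{1-\theta}+\frac{S_k}N+o(1).$$

Sum over $k$, use uniform integrability for the excluded cells, and let $\theta\to0$ and $N\to\infty$. Rescaling $\Lambda$ to unit density changes $R$ by a factor $1+o(1)$. ∎

### 5.2 Lower bound

Both terms of $\hat L$ are nonnegative, so the compactness claims in (LB) are immediate. Take $G=A(x_0)+\varepsilon I$.

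Since $\ln K=o(T)$, the functions $\max_kz_k/T$ also converge to $\varphi$. By (8), cells meeting $Q$ have slopes in $(1+o(1))Q$. Weak convergence of the Hessians bounds the Laplacian of $\ell$ on $Q$:
$$\sum_{k<l}|F_{kl}\cap Q|\,|\lambda_k-\lambda_l|=O(n).\tag{17}$$

Let $s_0\to\infty$ so slowly that $\tau g(s_0)\to\infty$. Call a cell *deep* if it has a point in $Q$ where $\operatorname{gap}\ge s_0$. By (13), the other cells cover volume $o(n)$ in $Q$.

For a deep cell, integrate (13) over the cones from that point to the sets $F_{kl}\cap Q$. This gives
$$\int_{D_k\cap Q}H\,dy\ge\frac1{\tau t}\int_0^{s_0}g(s)\Big(1-\frac s{s_0}\Big)^{d-1}ds\;\sum_l\frac{|F_{kl}\cap Q|}{|\lambda_k-\lambda_l|},$$
and hence
$$\frac{\pi^2}{6n}\sum_{k\text{ deep}}\sum_l\frac{|F_{kl}\cap Q|}{|\lambda_k-\lambda_l|}\le t\mu'(x_0)+o(1).\tag{18}$$

By (17), (18) and Cauchy–Schwarz, the deep bodies $D_k\cap Q$ have total surface area $O(n)$. Those whose surface-to-volume ratio exceeds $N$ cover $O(n/N)$. Those of volume above two cover $o(n)$, by (14). The rest have diameter bounded in terms of $N$.

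Thus deep cells contained in $Q$ cover all but $o(n)$ of it. Using (14) again, we select a family satisfying (15). Property 5 and (18) give $c_d\le t\mu'(x_0)$. Letting $\varepsilon\to0$ proves (LB). ∎

### 5.3 Upper bound

Use one nearly optimal pattern $\Lambda$ from Definition 2 in every cube. The points $\xi_k=K^{1/d}u_k$ are then uniformly separated.

**Only two logits matter.** Let $\Gamma(x)$ be the covariance of $\xi_k$ under $\operatorname{softmax}(z/4)$. Let $e_2(\Gamma)$ be the second elementary symmetric function of its eigenvalues. Given $\theta>0$, we claim that an arbitrarily small periodic perturbation of $\Lambda$ ensures
$$H\le g(\operatorname{gap})+\theta\operatorname{tr}\Gamma+O(e_2(\Gamma)),\tag{19}$$
with a constant depending on $\theta$ and the perturbation.

Put $\varepsilon_k=e^{(z_k-z_1)/4}$ and $Z=\sum\varepsilon_k$. Half of the softmax mass lies within $\sqrt{2\operatorname{tr}\Gamma}$ of its mean, and each atom has mass at most $1/Z$. Separation gives $Z\lesssim(1+\operatorname{tr}\Gamma)^{d/2}$. Comparison with Rényi entropy of order $1/4$ gives $H\le\frac43\ln Z$. This proves (19) when $\operatorname{tr}\Gamma$ is large.

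Otherwise $Z$ is bounded, and we use (13), whose terms are $O(\varepsilon_k^2)$. Points farther than $N$ from $\xi_1$ contribute $O(Z^2\operatorname{tr}\Gamma/N^2)$. This is at most $\theta\operatorname{tr}\Gamma$ for an $N$ depending only on $\theta$ and the separation.

Perturb $\Lambda$ generically, with a large period, so that no three of the $\xi_k$ within distance $2N$ are collinear. There are boundedly many points within $N$ of $\xi_1$. If $\varepsilon_k\ge\varepsilon_l$ are their two largest values apart from $\varepsilon_1$, they contribute at most $g(\operatorname{gap})+O(\varepsilon_k\varepsilon_l)$. Finally,
$$e_2(\Gamma)\ge Z^{-4}\varepsilon_k\varepsilon_l\,|(\xi_k-\xi_1)\wedge(\xi_l-\xi_1)|^2\gtrsim\varepsilon_k\varepsilon_l,$$
which proves (19).

The matrix $\tau\Gamma/4$ is the Hessian of a convex function with gradient bounded by $\max|u_k|$. The change of variables formula gives $\int_\Omega\det(I+\tau\Gamma/4)=O(1)$. Hence $\int\operatorname{tr}\Gamma=O(1/\tau)$ and $\int e_2(\Gamma)=O(1/\tau^2)$, so
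$$\tau\overline{H(\sigma)}\le\tau\int g(\operatorname{gap})\,p+O(\theta)+o(1).\tag{20}$$

**Fair cells follow the pattern.** Let $D_k$ be the cells of the fair classifier, intersected with $\Omega$. Every cell of the model (10) contains a copy $D'_k\subset\Omega$ of its pattern cell, mapped back by (7) and shrunk by a factor $1-o(1)$. This copy has volume $(1+o(1))/(Kp(x_k))$ and inradius $\gtrsim K^{-1/d}$.

The mixed volume bound gives $|\partial D_k|\lesssim K^{1/d}|M_k|$. Since $|v_k-v_l|\gtrsim TK^{-1/d}$, it follows that
$$|\{x\in D_k:\operatorname{gap}<s\}|\lesssim s|M_k|/\tau.\tag{21}$$
By (5), $\sum|M_k|\le|\Omega|$. Thus (20) and (21) give $\overline{H(\sigma)}=O(1/\tau)$.

Now (9) and (14) show that $|D_k|/|D'_k|\to1$ for all but $o(K)$ indices. Since $\sum|D'_k|\to|\Omega|$, the volume inequalities in (5) are nearly equalities. All but $o(K)$ cells therefore approach translates of their pattern cells in local coordinates. The exceptions have $\sum|M_k|=o(1)$ and are negligible by (21).

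For a nonexceptional cell and fixed $s$, we have in local coordinates
$$|\{y\in D_k:\operatorname{gap}<s\}|\le(R_{\lambda_k}+o(1))\,\frac s{\tau t}.$$
Indeed, competitors with $|\lambda_l-\lambda_k|>N$ affect only a boundary layer of depth $s/(\tau tN)$. The others lie in finitely many directions. Each direction affects at most a slab of depth $s/(\tau t|w|)$ under a supporting hyperplane, where $w$ is the shortest pattern difference in that direction. The cross-sections of this slab are asymptotically no larger than the corresponding face of the pattern cell. If that face is a facet, then $w$ leads to its neighbor, by Section 2.2. Letting $N\to\infty$ proves the estimate.

Integrate against $-g'(s)\,ds$, using (21) for domination, and sum over the cells. With (20), this gives
$$\limsup\tau\overline{H(\sigma)}\le\frac{\pi^2}6R(\Lambda)\int\frac pJ+O(\theta).$$
This proves (UB) and completes the proof of Theorem 1. ∎

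## 6 What the optimal classifier computes

### 6.1 Relation to optimal transport

**Theorem 2 (Gaussian weights).** *Suppose $K^{-1-4/d}\ll\gamma\ll K^{-1}$. Then*
$$L^*=\frac d4\ln(8\pi e^2\kappa)-\frac12h(p)+o(1).$$
*For every near-optimal sequence, $2\sqrt{\gamma K}\,v_C-\nabla\varphi(X)\to0$ in $L^2$, where $\nabla\varphi$ is the optimal transport map from $p$ to $\mathcal N(0,I)$.*

*Proof.* By (2), $\int p\ln\det A=h(q)-h(p)$. Substituting into the energy gives
$$\mathcal E(\varphi)=\tfrac12KL\big(q\,\|\,\mathcal N(0,I)\big)+\tfrac d4\ln(2\pi e^2)-\tfrac12h(p).$$
The minimizing map is unique, and Theorem 1 applies. ∎

### 6.2 Hard clusters

**Theorem 3 (hard limit).** *Suppose $\gamma\ll K^{-1-4/d}$. Then*
$$\kappa^{-1/3}L^*\to\min_\varphi\int_\Omega\Big[|\nabla\varphi|^2p+c_d\frac{p^{1+2/d}}{(\det A)^{1/d}}\Big]dx,$$
*and the minimizing map $\nabla\varphi$ is unique. For near-optimal sequences, the following hold.*

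1. *If $p$ is uniform, the empirical law of the $u_k$ converges to a density proportional to $(r_0^2-|u|^2)_+^d$. The radius $r_0$ depends only on $d$ and $|\Omega|$.*
2. *If $d=2$, map the cell containing $X$ by $(K/J(X))^{1/2}A(X)^{1/2}$. Up to rigid motions, its image converges in probability to a regular hexagon of unit area.*

*The value and both conclusions also hold for $L+KL(\bar\sigma\,\|\,\mathrm{uniform})$ minimized without constraints. Up to the constant $\ln K$, this is the regularized mutual information loss of [1, 3].*

*Proof.* The first term is strictly convex in $\nabla\varphi$ and the second is convex in $A$. This gives uniqueness.

For uniform $p$, equation (2) turns the energy into $\int|u|^2q+c_d|\Omega|^{-1/d}\int q^{1+1/d}$. Minimizing pointwise, with a Lagrange multiplier for the mass, proves the first claim.

Near-optimality forces $\mu'=c_2/J$ and $A\succ0$ almost everywhere. At such a point, repeat Section 5.2 with $G=A(x_0)$. The resulting patterns approach the infimum. By Properties 1 and 5, nearly regular hexagons cover all but $o(n)$ of $Q$.

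Suppose the second claim failed by a fixed amount on sets of measure bounded below. Their indicators would have a nonzero weak-$*$ limit along a subsequence. Choosing $x_0$ to be also a Lebesgue point of $A$ and of this limit, where the limit is positive, gives a contradiction.

For the unconstrained loss, the fair trial classifiers still give the upper bound. Near-optimality then makes the $KL$ term $O(1/\tau)$. Pinsker's inequality gives $\sum|\bar\sigma_k-1/K|\to0$, which also makes $u_C$ tight. Section 5.2 uses nothing more about fairness. ∎

For example, uniform data on any planar convex body have
$$L^*\sim\frac{3\pi}4\Big(\frac{9\gamma}{4|\Omega|}\Big)^{1/3}K\qquad\text{when }\gamma K^3\to0 .$$

### 6.3 Discussion: entropy clustering vs K-means and SVM

With many clusters, each K-means center approaches its own points, so the map from data to parameters tends to the identity. For entropy clustering it tends to $\nabla\varphi$. In the hard planar limit, the hexagons are regular in the learned metric $A(x)$, whereas those of K-means are regular in the Euclidean metric.

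Uniform data make the contrast explicit. By (2), $J=|\Omega|^{1/d}q^{-1/d}$, so the second term of $\mathcal E$ is invariant under rearrangements of $q$. Symmetric decreasing rearrangement strictly reduces the first term unless $q$ already has that form. Every limiting law of weights is therefore spherically symmetric, including in the critical regime. On a long ellipse, K-means centers fill the ellipse, while in the hard regime the entropy clustering weights fill a disk.

The connection to SVM clustering [1, 24] survives in the facet sum. The band where two neighboring logits differ by less than one has width $2/|v_k-v_l|$. To first order, hard decisiveness is proportional to the data mass in these margin bands. Theorem 3 gives the optimal trade-off between this mass and the norm of the weights.

## 7 Conclusions

Linear entropy clustering has a high-resolution law in every dimension $d\ge2$ and for every $\gamma=o(1/K)$. The limit is an optimal transport map, and $\gamma K^{1+4/d}$ determines the energy it minimizes. The results concern global optima of the population loss, with fixed features and fixed dimension. They do not address sampling error or training dynamics. The function $\eta_d$ and the constants $c_d$ for $d\ge3$ are defined variationally, and we determine $c_d$ only within a factor of four.
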